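# UNIVERSAL MODEL SELECTION FOR STATIONARY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of the next letter of an arbitrary stationary source over a finite alphabet, from its last $N$ letters, under the mean Kullback risk. The source need not be ergodic, mixing, or close to any model.

For any family of memoryless distributions, we characterise the penalties that can appear in an oracle inequality, up to a doubling of the sample size. A certain matrix must have operator norm at most one. The corresponding condition of coding theory is that the same matrix has trace at most one. The characterisation extends to models with memory, up to an explicit boundary term.

We then build a localised mixture estimator and apply it to affine and log-linear models of memory at most $N/3$. It has leading constant one and a penalty of order $d\log(2\kappa\tau)/N$. Here $d$ is the dimension, $\kappa$ is the range of the model ($\kappa=1$ in the affine case), and $\tau$ is the mixing time of the predictor with which the estimator is compared. The factor $\log N$ of universal coding is thus replaced by a quantity that depends neither on the sample size nor on the source. Context trees are a special case. The dependence on $\tau$ is optimal: against Markov chains with $k\ge3$ states and mixing time at most $\tau$, the minimax regret is of order $(k^2/N)\log\min(\tau,N/k^2)$ when $\tau\ge4$ and $N\ge4k^2$.

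*Key words and phrases.* Model selection, progressive mixtures, stationary sources, mean Kullback risk, context trees, Perron eigenvalue.

## 1. Introduction

Our aim is to find what becomes of the redundancy bounds of coding theory when the cumulated loss is replaced by the risk of a single prediction, the source remaining an arbitrary stationary process.

Catoni [5] carried the mixture codes of Willems, Shtarkov and Tjalkens [19] over to statistics. He showed that a progressive mixture competes with a countable family of estimators, with a penalty of order $\log(1/\pi(m))/N$, and that the Laplace rule competes with a multinomial model of dimension $d$, with a penalty $d/N$. Both results require an exchangeable sample, whereas the codes behind them work for every stationary source. He also noted that the progressive mixture inherits from the code a factor $\log N$ when the parameter is continuous.

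These two limitations have mostly been studied separately. For exchangeable or independent data, the logarithm can be removed by Gibbs estimators under boundedness assumptions [6], and by other methods in particular models [16]; the question is raised in [10]. For stationary data, averaging a code over the starting time gives a risk bound [15, 11, 12], but the logarithm remains. Han, Jana and Wu [11] proved that it cannot always be avoided: the minimax risk for Markov chains with $k\ge3$ states is of order $(k^2/N)\log(N/k^2)$. They obtain $k^2/N$ when the source is itself a reversible chain whose spectral gap is not too small, and they determine the dependence on the gap for two states.

We show that no assumption on the source is needed to remove the logarithm. The reason is the following. If the observed past is typical of a given model, it locates the parameter of that model. If it is not typical, the source is compressible beyond what the model achieves. By stationarity, the gain in the second case pays for the lack of information.

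This exchange has an exact form, which we give in section 3. Its constructive counterpart, in section 4, is a mixture of geometric means of pairs of models. Its penalty is a local entropy in the sense of Le Cam [13] and Birgé [3], computed from the models alone. Localised priors and tempered posteriors are familiar from [6, 20], and square root weights from Arikan's guessing inequality [2]. What we add is their use to cancel the effect of both dependence and misspecification.

Sections 6 to 8 evaluate this penalty for continuous models and for context trees. Section 9 gives a matching lower bound for Markov chains. For each fixed $k\ge 3$, it also determines how the well specified minimax risk depends on the mixing time, without reversibility.

## 2. From block codes to estimators

Let $\mathcal X$ be a finite alphabet. None of the universal constants below depends on its size. A *source* is a shift invariant probability $P$ on $\mathcal X^{\mathbb Z}$, and $(X_t)$ is the canonical process.

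A *predictor* is a measurable map which gives to each past $z=(\dots,z_{-1},z_0)$ a distribution $f(\cdot\mid z)$ on $\mathcal X$. It has *order* $D$ if it depends only on the last $D$ letters of $z$. An estimator based on $N$ observations is a predictor of order $N$. For a word $B\in\mathcal X^n$ we put $f(B\mid z)=\prod_{t=1}^n f(B_t\mid zB_1^{t-1})$. With $H$ the Kullback divergence and $\mathrm{Ent}(P)$ the entropy rate, the mean Kullback risk is
$$
R_P(f)=E_PH\big(P(X_1\in\cdot\mid X_{-\infty}^0),f(\cdot\mid X_{-\infty}^0)\big)=-E_P\log f(X_1\mid X_{-\infty}^0)-\mathrm{Ent}(P).
$$
The *minimax regret* $\mathcal R_N(\mathcal F)$ of a family of predictors is the infimum of the numbers $r$ for which some estimator $q$ of order $N$ satisfies $R_P(q)\le R_P(f)+r$ for all sources $P$ and all $f\in\mathcal F$.

A *code* of length $n$ and order $L$ is a sub-probability $Q(\cdot\mid z)$ on $\mathcal X^n$ which depends only on the last $L$ letters of $z$. Its mean length is
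$$\ell_P(Q)=-E_P\log Q(X_1^n\mid X_{-\infty}^0).$$
We use the same notation for predictors, so that $\ell_P(f)=n\big(R_P(f)+\mathrm{Ent}(P)\big)$. Codes can be mixed:
$$
\ell_P\Big(\sum_j\pi(j)Q_j\Big)\le \ell_P(Q_j)+\log\frac1{\pi(j)}.\tag{1}
$$
The next lemma is the known stationary form of the progressive mixture [15, 11].

**Lemma 2.1.** *For any code $Q$ of length $n$ and order $L$ there is an estimator $q$ of order $L+n-1$ such that $\ell_P(q)\le\ell_P(Q)$ for every source.*

*Proof.* Increase $Q$ to a probability and factorise it as $Q(B\mid z)=\prod_{t=1}^nq_t(B_t\mid zB_1^{t-1})$, where $q_t$ is a predictor of order $L+t-1$. Put $q=\frac1n\sum_tq_t$. By convexity and stationarity,
$$\ell_P(q)\le-\sum_{t=1}^nE_P\log q_t(X_1\mid X_{-\infty}^0)=-\sum_{t=1}^nE_P\log q_t(X_t\mid X_{-\infty}^{t-1})=\ell_P(Q).\qquad\square$$

## 3. A Kraft inequality for the Kullback risk

Let $\mathcal F$ be any family of predictors and let $\gamma:\mathcal F\to\mathbb R$ be a candidate penalty. For $A,B\in\mathcal X^n$, the probability given by $f$ to one period of the sequence $\cdots ABAB\cdots$ is
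$$f[A,B]=f(A\mid\cdots ABAB)\,f(B\mid\cdots BABA).$$
Consider the symmetric matrix, indexed by $\mathcal X^n$,
$$K_\gamma(A,B)=\sup_{f\in\mathcal F}e^{-\gamma(f)}\sqrt{f[A,B]},$$
and let $\|K_\gamma\|$ be its Euclidean operator norm. Let $b_n(f)\in[0,\infty]$ be the least $b$ such that $f(B\mid z)\le e^bf(B\mid z')$ for all $B\in\mathcal X^n$ and all pasts $z,z'$. This boundary term vanishes when $f$ is memoryless.

**Theorem 3.1.**

(i) *If an estimator $q$ of order $n$ satisfies $R_P(q)\le R_P(f)+\gamma(f)/n$ for all sources and all $f\in\mathcal F$, then $\|K_\gamma\|\le1$.*

(ii) *If $\|K_\gamma\|\le1$, there is an estimator $q$ of order $2n-1$ such that, for all sources,*
$$R_P(q)\le\inf_{f\in\mathcal F}\Big\{R_P(f)+\frac{\gamma(f)+b_n(f)}n\Big\}.$$

*In particular, for every memoryless family,*
$$\mathcal R_{2n-1}(\mathcal F)\le\frac1n\log\|K_0\|\le\mathcal R_n(\mathcal F).$$

*Remark 3.1.* For a memoryless family, $\operatorname{tr}K_\gamma=\sum_A\sup_fe^{-\gamma(f)}f(A)$. By Shtarkov's argument [17], a code with pointwise redundancy $\gamma(f)$ exists if and only if this trace is at most one. Since $K_\gamma(A,B)^2\le K_\gamma(A,A)K_\gamma(B,B)$, the norm is never larger than the trace.

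*Remark 3.2.* The term $b_n(f)$ is bounded in $n$ when $\log f$ is bounded and has summable variations, for instance when $f$ has finite order and positive transitions. The results of the later sections contain no such term and allow zero transitions.

*Proof.* (i) Let $P$ be the periodic sequence $\cdots ABAB\cdots$ with a uniform random phase. Then $R_P(f)=-\frac1{2n}\log f[A,B]$. Since $q$ has order $n$, we have $q[A,B]=q(B\mid A)\,q(A\mid B)$. The hypothesis therefore gives
$$K_\gamma(A,B)\le\sqrt{q(B\mid A)\,q(A\mid B)}.$$
For any real vector $u$,
$$\sum_{A,B}|u(A)u(B)|\,K_\gamma(A,B)\le\frac12\sum_{A,B}\big(u(A)^2q(B\mid A)+u(B)^2q(A\mid B)\big)=\sum_Au(A)^2 .$$

(ii) A symmetric nonnegative matrix is a direct sum of irreducible blocks and of a zero block. The Perron–Frobenius theorem thus provides a vector $u>0$ with $K_\gamma u\le u$. Writing $A$ for the last $n$ letters of $z$,
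$$Q(B\mid z)=K_\gamma(A,B)\,\frac{u(B)}{u(A)}$$
is a code of order $n$. Take $A=X_{1-n}^0$ and $B=X_1^n$. These words have the same law, so $\ell_P(Q)=-E_P\log K_\gamma(A,B)$. Moreover
$$K_\gamma(A,B)\ge e^{-\gamma(f)-b_n(f)}\sqrt{f(A\mid X_{-\infty}^{-n})\,f(B\mid X_{-\infty}^0)} .$$
Hence $\ell_P(Q)\le\ell_P(f)+\gamma(f)+b_n(f)$, and lemma 2.1 applies.

The last statement follows by taking $\gamma$ constant. $\square$

## 4. A localised mixture estimator

We now give an explicit code with the same cancellation. Let $(f_m)$ be a countable family of predictors of order $D$, let $\pi$ be a positive probability on its indices, and let $0<\beta<1$.

For later use, we attach to each $m$ a real function $w_m$ on $\mathcal X^D\times\mathcal X$. We write $w_m(B\mid z)$ for its sum over the $n$ transitions made when $B$ follows $z$, and $E_Pw_m=E_Pw_m(X_{1-D}^0,X_1)$. One may take $w_m=0$ on a first reading. Put
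$$G_m(B\mid z)=\sum_{m'}\frac{\pi(m')}{\pi(m)}f_m(B\mid z)^{1-\beta}f_{m'}(B\mid z)^{\beta}e^{w_m(B\mid z)},\qquad a_m=\max_z\sum_{B\in\mathcal X^n}G_m(B\mid z).$$

Let $\Lambda_m(z)$ be the probability given by $f_m$ to the last $n$ letters of $z$, knowing the earlier ones. Let $\nu(\cdot\mid z)$ be the probability proportional to $\pi(m)\Lambda_m(z)^\beta$, or $\pi$ if all these numbers vanish. Then
$$Q_\pi(B\mid z)=\sum_m\nu(m\mid z)\,\frac{G_m(B\mid z)}{a_m}$$
is a code of length $n$ and order $n+D$.

**Theorem 4.1.** *For every source and every $m$,*
$$\ell_P(Q_\pi)\le\ell_P(f_m)-nE_Pw_m+\log a_m.$$
*When all the $w_m$ vanish, the estimator $q_\pi$ of order $2n+D-1$ given by lemma 2.1 therefore satisfies*
$$R_P(q_\pi)\le\inf_m\Big\{R_P(f_m)+\frac1n\log\max_z\sum_{m'}\frac{\pi(m')}{\pi(m)}\sum_Bf_m(B\mid z)^{1-\beta}f_{m'}(B\mid z)^\beta\Big\}.$$

*Remark 4.1.* The last sum is at most one, so the penalty never exceeds $\frac1n\log\frac1{\pi(m)}$. It counts only those models that $n$ observations drawn from $f_m$ would fail to distinguish from $f_m$. The observations actually made may have nothing to do with $f_m$.

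*Proof.* Assume $\ell_P(f_m)<\infty$, and take $z=X_{-\infty}^0$ and $B=X_1^n$. Almost surely $\nu(m\mid z)$ and $\nu(m\mid zB)$ are positive. Since $\Lambda_{m'}(zB)=f_{m'}(B\mid z)$,
$$G_m(B\mid z)=\frac{f_m(B\mid z)\,e^{w_m(B\mid z)}}{\nu(m\mid zB)} .$$
Keeping one term in $Q_\pi$ gives
$$Q_\pi(B\mid z)\ge\frac{f_m(B\mid z)\,e^{w_m(B\mid z)}}{a_m}\cdot\frac{\nu(m\mid z)}{\nu(m\mid zB)} .$$
The variables $\log\nu(m\mid z)$ and $\log\nu(m\mid zB)$ take finitely many values and have the same law. Their expectations cancel. $\square$

## 5. Two examples on a binary alphabet

Consider first the two Bernoulli distributions of parameters $1/4$ and $3/4$. It is shown in [5] that choosing one of them costs $1/\sqrt N$ for some independent sample, while the progressive mixture costs at most $(\log2)/N$. Theorem 4.1, with $\beta=1/2$, uniform $\pi$ and $N=2n-1$, gives the penalty
$$\frac1n\log\Big(1+\big(\sqrt3/2\big)^n\Big)$$
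for every stationary source. It is exponentially small, uniformly in $P$.

Consider next the whole Bernoulli model. Neither of the two classical estimators has a regret of order $1/N$ over stationary sources.

- On the periodic source $0^N1^N$ with uniform phase, the Laplace rule based on the last $N$ letters gives probability $t/(N+2)$ to the $t$-th letter of a run. Its risk tends to $1$, whereas the fair coin has risk $\log2$.
- On a constant source, the progressive mixture of Laplace rules gives the absent letter the probability $\frac1{N+1}\sum_{t=0}^N\frac1{t+2}$. Its regret is of order $(\log N)/N$.

Theorem 7.1 will give the order $1/N$.

## 6. The mixing time of a predictor

A predictor $f$ of order $D$ defines a Markov kernel $M_f$ on the states $x\in\mathcal X^D$. Recall that the Dobrushin coefficient of a kernel is the largest total variation distance between two of its rows. Put $\bar M_{f,\tau}=\frac1\tau\sum_{i=0}^{\tau-1}M_f^i$.

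The *mixing time* $\tau(f)$ is the least integer $\tau\ge1$ for which $\bar M_{f,\tau}$ has coefficient at most $1/2$, and is infinite if there is none. It equals $1$ when $D=0$. It is at most $4t$ when $M_f^t$ has coefficient at most $1/2$.

We call $f$ *$\tau$-regular* when $\bar M_{f,\tau}$ has coefficient at most $3/4$. In that case $M_f$ has a unique invariant law $\mu_f$. With $h^2(p,p')=1-\sum\sqrt{pp'}$ the squared Hellinger distance, we put
$$\Delta(f,g)=\sum_x\mu_f(x)\,h^2\big(f(\cdot\mid x),g(\cdot\mid x)\big).$$
For a function $v$ on $\mathcal X^D\times\mathcal X$ we put $\sigma_{f,v}^2(x)=\sum_af(a\mid x)v(x,a)^2$.

**Lemma 6.1.** *Let $f$ be $\tau$-regular and let $g$ be any predictor of order $D$. Assume that $|v|\le1$, that $\sum_af(a\mid x)v(x,a)=0$ for all $x$, and that $\sigma^2_{f,v}\le1/(20e^8\tau)$. Then, for all $x$,*
$$\sum_{B\in\mathcal X^n}f(B\mid x)^{3/4}g(B\mid x)^{1/4}e^{2v(B\mid x)}\le2\exp\Big(e^8n\,\mu_f(\sigma^2_{f,v})-\frac{n\Delta(f,g)}{240\,\tau}\Big).$$

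*Proof.* Call the left hand side $Z_n(x)$, and drop the index $f$. Write
$$f^{3/4}g^{1/4}e^{2v}Z=(\sqrt{fg})^{1/2}(fe^{8v})^{1/4}(fZ^4)^{1/4}$$
and apply Hölder's inequality to the sum over the first letter. Since $e^{8v}\le1+8v+e^8v^2$, we get
$$Z_{t+1}^4\le(1-h^2)^2(1+e^8\sigma^2)\,M(Z_t^4)\le e^{s_+-s_-}M(Z_t^4),\tag{2}$$
where $s_+=e^8\sigma^2$ and $s_-(x)=h^2\big(f(\cdot\mid x),g(\cdot\mid x)\big)/(20\tau)$. Both functions take their values in $[0,1/(20\tau)]$.

We bound this recursion through the Poisson equation, as is usual for Markov chains (see [9]). Let $\psi=2s_+-s_-/2$, whose oscillation is at most $1/(8\tau)$. We have $I-\bar M=(I-M)J$, where $J=\frac1\tau\sum_{i<\tau}\sum_{j<i}M^j$ has sup norm at most $\tau/2$. The function
$$V=1+J\sum_{l\ge0}\bar M^l\big(\psi-\mu(\psi)\big)$$
satisfies $MV=V-\psi+\mu(\psi)$ and $|V-1|\le\frac\tau2\cdot4\cdot\frac1{8\tau}=\frac14$. Therefore
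$$\frac{MV}V\le1-\tfrac85s_++\tfrac23s_-+\tfrac83\mu(s_+)-\tfrac25\mu(s_-)\le e^{-s_++s_-+\lambda},$$
with $\lambda=3\mu(s_+)-\mu(s_-)/3$. Starting from $Z_0^4=1\le\frac43V$, induction in (2) gives $Z_n^4\le\frac43e^{n\lambda}V\le2e^{n\lambda}$. $\square$

Taking $v=0$ and $\beta=1/4$, we obtain a bound valid for any countable family of order $D$.

**Corollary 6.1.** *For every source,*
$$R_P(q_\pi)\le\inf_{m:\,\tau(f_m)<\infty}\Big\{R_P(f_m)+\frac1n\log\Big(2\sum_{m'}\frac{\pi(m')}{\pi(m)}\exp\Big(-\frac{n\Delta(f_m,f_{m'})}{240\,\tau(f_m)}\Big)\Big)\Big\}.$$

To discretise a continuous model, we need to compare $\Delta$ with a distance. Let $\delta(f,g)$ be the Hellinger distance between the laws $\mu_f(x)f(a\mid x)$ and $\mu_g(x)g(a\mid x)$. We use the following result of [7]: a Markov kernel with Dobrushin coefficient $c$ contracts every Csiszár divergence, and so $h^2$, by the factor $c$ at least.

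**Lemma 6.2.** *If $f$ and $g$ are $\tau$-regular, then $\frac12\sqrt{\Delta(f,g)}\le\delta(f,g)\le8\tau\sqrt{\Delta(f,g)}$.*

*Proof.* The triangle inequality through the law $\mu_f(x)g(a\mid x)$ gives $|\delta-\sqrt\Delta|\le h(\mu_f,\mu_g)$. As $h(\mu_f,\mu_g)\le\delta$, the first bound follows.

Next, $h(\mu_f,\mu_fM_g)=h(\mu_fM_f,\mu_fM_g)\le\sqrt\Delta$, whence $h(\mu_f,\mu_fM_g^i)\le i\sqrt\Delta$. By the convexity of $h^2$ and the contraction property,
$$h(\mu_f,\mu_g)\le h(\mu_f,\mu_f\bar M_{g,\tau})+h(\mu_f\bar M_{g,\tau},\mu_g\bar M_{g,\tau})\le(\tau-1)\sqrt\Delta+\tfrac{\sqrt3}2\,h(\mu_f,\mu_g).$$
So $h(\mu_f,\mu_g)\le8(\tau-1)\sqrt\Delta$, which gives the second bound. $\square$

## 7. Selection among affine and log-linear models

We consider two kinds of models $\{f_\theta:\theta\in\Theta\}$, of order $D$ and dimension $d\ge1$.

A model is *affine* if $\Theta\subset\mathbb R^d$ is compact and convex and each $f_\theta(a\mid x)$ is an affine function of $\theta$. Markov chains, context trees and convex combinations of given predictors are of this kind. We put $\|\theta-\theta'\|=\max_x\sum_a|f_\theta(a\mid x)-f_{\theta'}(a\mid x)|$ and give the model the *range* $\kappa=1$.

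A model is *log-linear of range* $\kappa\ge1$ if $f_\theta(a\mid x)$ is proportional to $f_0(a\mid x)e^{\langle\theta,T(x,a)\rangle}$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le\kappa\}$, where
$$\|\theta\|=\max_{x,a,a'}\langle\theta,T(x,a)-T(x,a')\rangle .$$
Exponential families and logistic autoregressions are of this kind.

**Theorem 7.1.** *There is a universal constant $C$ with the following property. Let $N\ge3$ and $n=\lfloor N/3\rfloor$. Let $(\mathcal F_j)$ be a countable family of affine or log-linear models, of orders at most $n$, dimensions $d_j$ and ranges $\kappa_j$. Let $\pi$ be a sub-probability on the indices. There is an estimator $q$ of order $N$ such that, for every stationary source,*
$$R_P(q)\le\inf_j\inf_{f\in\mathcal F_j}\Big\{R_P(f)+\frac{d_j\,\Gamma_j(f)+\log(1/\pi(j))}n\Big\},$$
*where*
$$\Gamma_j(f)=\log\kappa_j+11\log\tau(f)+C.$$
*For an affine model, $\Gamma_j(f)$ may be replaced by its minimum with $\log(1+n/d_j)+2$.*

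*Remark 7.1.* In the memoryless case $\tau(f)=1$. Every convex family of distributions of dimension $d$ thus has a minimax regret at most of order $d/N$ over all stationary sources. Up to the constant, this extends theorem 7.1 of [5], which concerns the full simplex and exchangeable samples.

*Remark 7.2.* We assume no lower bound on the transition probabilities, the invariant laws or the Fisher information. The estimator does not know $\tau(f)$.

The proof needs a ratio cover, in the sense of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [8], with a size governed by the affine dimension. We include an argument, whose first step is due to Stein [18].

**Lemma 7.1.** *Let $\mathcal G$ be a compact convex set of nonnegative functions on a finite set, of affine dimension $d$. It has a subset of at most $6^d$ elements $\varphi$ such that every $g\in\mathcal G$ satisfies $g\le2\varphi$ for one of them.*

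*Proof.* Volumes are taken in the affine hull. We have $\int_{\mathcal G}\mathrm{vol}\big(\mathcal G\cap(2o-\mathcal G)\big)\,do=2^{-d}\mathrm{vol}(\mathcal G)^2$. So, for some $o\in\mathcal G$, the symmetric convex set $L=(\mathcal G-o)\cap(o-\mathcal G)$ has volume at least $2^{-d}\mathrm{vol}(\mathcal G)$.

Take a maximal family of points $g_i\in\mathcal G$ with disjoint sets $g_i+L/2$. These sets lie in a translate of $\frac32\mathcal G$, so there are at most $6^d$ of them. For any $g\in\mathcal G$, maximality gives $g-g_i\in L$ for some $i$. Then $o-(g-g_i)$ belongs to $\mathcal G$ and is nonnegative. Hence $g\le2\varphi$ with $\varphi=(g_i+o)/2$. $\square$

*Proof of theorem 7.1.* By (1) and lemma 2.1, it is enough to build, for a single model, a code of length $n$ and order at most $2n$ such that $\ell_P(Q)\le\ell_P(f)+d\,\Gamma(f)$. The letters $C_1,C_2$ denote universal constants.

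After a quotient, $\|\cdot\|$ is a norm on a space of dimension at most $d$, and $\Theta$ is compact and convex, of diameter at most $2\kappa$. For both kinds of models,
$$\sum_a|f_\theta(a\mid x)-f_{\theta'}(a\mid x)|\le\|\theta-\theta'\|.\tag{3}$$
In the log-linear case this follows by differentiating along the segment from $\theta$ to $\theta'$.

*Step 1: regular pieces.* Fix an integer $\tau$ and put $\varepsilon=1/(40e^8\tau)$. Cover the set $\{\theta:\tau(f_\theta)=\tau\}$ by at most $(1+4\kappa/\varepsilon)^d$ closed balls of radius $\varepsilon$ centred in it. Call *piece* the intersection of $\Theta$ with one of these balls.

By (3), each row of $\bar M_{f,\tau}$ moves by at most $\tau\varepsilon/2\le1/8$ in total variation when $f$ moves from the centre to another point of the piece. All the members of a piece are therefore $\tau$-regular. We work in one piece until step 5, and identify parameters with predictors.

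In the log-linear case, let $f,g$ belong to the piece, with parameters $\theta,\theta'$. Let $v(x,\cdot)$ be the function $\langle\theta'-\theta,T(x,\cdot)\rangle$ centred under $f(\cdot\mid x)$. Its oscillation is at most $2\varepsilon$. The function $\chi(s)=\log\sum_af(a\mid x)e^{sv(x,a)}$ thus has its second derivative between $\sigma^2_{f,v}(x)/2$ and $2\sigma^2_{f,v}(x)$ on $[0,1]$. Since $1-h^2=\exp\big(\chi(\frac12)-\frac12\chi(1)\big)$, we get
$$\frac{\sigma^2_{f,v}(x)}{20}\le h^2\big(f(\cdot\mid x),g(\cdot\mid x)\big)\le\frac{\sigma^2_{f,v}(x)}4.\tag{4}$$

For both kinds of models, let $g_t$ have parameter $\theta+t(\theta'-\theta)$, with $0\le t\le1$. Then
$$\Delta(f,g_t)\le5t\,\Delta(f,g).\tag{5}$$
This follows from (4) in the log-linear case, and from the convexity of $\Delta(f,\cdot)$ in the affine case.

*Step 2: a net.* Put $\rho=\sqrt{d/n}$ and $r=\rho/(34\tau)$. By lemma 6.2, $\delta$ is continuous on the piece. Take a maximal set of points at mutual $\delta$-distances greater than $r$. We claim that, for $s\ge r$, any ball of radius $s$ contains at most
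$$(220\,\tau s/r)^{2d}\tag{6}$$
points of this net.

Let $W$ be the ball with the same centre and radius $2s$. It has positive volume in the affine hull of the piece. Let $c$ be a net point in the smaller ball, and put $t=(r/(220\tau s))^2$. For $g\in W$ we have $\Delta(c,g)\le36s^2$. By (5) and lemma 6.2, the image $g_t$ of $g$ under the homothety of centre $c$ and ratio $t$ satisfies
$$\delta(c,g_t)^2\le64\tau^2\cdot180\,ts^2\le r^2/4 .$$
As $c$ varies, the images of $W$ are thus disjoint and contained in $W$. Comparing volumes proves (6).

*Step 3: centres.* In the log-linear case, call *centres* the points of the net. In the affine case, apply lemma 7.1 to the convex set $\{g:\Delta(c,g)\le4r^2\}$ for each net point $c$, and call centres all the points obtained. A centre attached to $c$ is within distance $16\tau r\le\rho$ of $c$.

Every $g$ is within distance $r$ of the net. It therefore has a centre $\varphi$ such that $\delta(\varphi,g)\le17\tau r$, and so
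$$\Delta(\varphi,g)\le\rho^2,\qquad\text{with } g\le2\varphi\text{ in the affine case.}\tag{7}$$

Let $j\ge1$. A centre $\varphi'$ with $\Delta(\varphi,\varphi')\le j^2\rho^2$ is attached to a net point within distance $9\tau j\rho$ of $\varphi$. By (6),
$$\#\{\varphi':\Delta(\varphi,\varphi')\le j^2\rho^2\}\le(C_1\tau^3j)^{2d}.\tag{8}$$

*Step 4: the first order error.* As the source is arbitrary, replacing $g$ by $\varphi$ may change the risk at first order. The functions $w_m$ of theorem 4.1 correct this.

Fix a centre $\varphi$, and let $g$ satisfy (7). In the affine case put $v=g/\varphi-1$, with $v=0$ where $\varphi=0$. In the log-linear case take the function $v$ of step 1, with $f=\varphi$. In both cases $g\le\varphi e^v$, and $v$ lies in a vector space of dimension at most $d$, depending only on $\varphi$, of functions centred under each $\varphi(\cdot\mid x)$. Moreover
$$|v|\le1,\qquad\sigma^2_{\varphi,v}\le2\varepsilon,\qquad\mu_\varphi(\sigma^2_{\varphi,v})\le20\rho^2.\tag{9}$$
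In the log-linear case this follows from $|v|\le2\varepsilon$ and (4). In the affine case it follows from $\sigma^2\le\sum_a|g-\varphi|$ and $\sigma^2\le2(1+\sqrt2)^2h^2$.

Conditions (9) define the unit ball $U$ of a norm on that vector space. Let $(v_{\varphi,i})_i$ be a $\frac12$-net of $U$ with at most $5^d$ points. The maximum of a linear form over $U$ is at most twice its maximum over this net. Applying this to $v\mapsto E_Pv$, we get, for every source,
$$\min_i\big\{\ell_P(\varphi)-2nE_Pv_{\varphi,i}\big\}\le\ell_P(g).\tag{10}$$

*Step 5: the code.* Apply theorem 4.1 with the indices $m=(\varphi,i)$, the uniform prior, $f_m=\varphi$, $w_m=2v_{\varphi,i}$ and $\beta=1/4$. Lemma 6.1 applies by (9). Grouping the centres $\varphi'$ according to the value of $\Delta(\varphi,\varphi')$ and using (8),
$$
a_m\le2\cdot5^de^{20e^8d}\sum_{j\ge1}\Big(C_1^2\tau^6j^2e^{-(j-1)^2/(240\tau)}\Big)^d\le(C_2\tau^8)^d .
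$$
The last step uses $\sum_jy_j^d\le(\sum_jy_j)^d$. With (10), the code of the piece satisfies $\ell_P(Q)\le\ell_P(g)+d\log(C_2\tau^8)$ for every $g$ in the piece.

Mix these codes uniformly over the pieces, and then over $\tau$ with the weights $1/(\tau(\tau+1))$. By (1), the additional length is at most $d\log(1+160e^8\kappa\tau)+\log(2\tau^2)$. This proves the bound with $\Gamma$.

Finally, for an affine model, let $Q'$ be the average of $f_\theta(B\mid z)$ under the uniform law on $\Theta$. We use the argument of [4]. The image of $\Theta$ under the homothety of centre $f$ and ratio $t=d/(n+d)$ has relative volume at least $t^d$, and its members dominate $(1-t)f$. Hence
$$\ell_P(Q')\le\ell_P(f)+d\log(1+n/d)+d .$$
Averaging $Q'$ with the previous code, and increasing $C$ by $\log 2$, gives the last statement. $\square$

## 8. Context trees

Let $k=|\mathcal X|\ge2$. A context tree is a finite set $S$ of words such that every past has exactly one suffix in $S$. The model $\mathcal F_S$ consists of the predictors that depend only on this suffix. It is affine, of dimension $d(S)=(k-1)|S|$, and its order is the depth of $S$.

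A tree is described by a prefix code with one bit per node, and it has fewer than $2|S|$ nodes. Thus $\pi(S)=4^{-|S|}$ is a sub-probability, and theorem 7.1 yields the following.

**Theorem 8.1.** *For $N\ge3$ there is an estimator $q$ of order $N$ such that, for every stationary source,*
$$R_P(q)\le\inf_S\inf_{f\in\mathcal F_S}\Big\{R_P(f)+C\,\frac{d(S)}N\log\Big(2\min\Big(\tau(f),1+\frac N{d(S)}\Big)\Big)\Big\},$$
*where $S$ ranges over the trees of depth at most $N/3$ and $C$ is a universal constant.*

*Remark 8.1.* The second term in the minimum is the one given by the redundancy of context tree weighting [19] together with lemma 2.1. The first does not depend on $N$.

## 9. A lower bound for Markov chains

Let $\mathcal M_{k,\tau}$ be the set of predictors of order one on $k$ letters whose mixing time is at most $\tau$.

**Theorem 9.1.** *There are universal constants $c,C>0$ such that, for $k\ge3$, $\tau\ge4$ and $N\ge4k^2$,*
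$$c\,\frac{k^2}N\log\min\Big(\tau,\frac N{k^2}\Big)\le\mathcal R_N(\mathcal M_{k,\tau})\le C\,\frac{k^2}N\log\min\Big(\tau,\frac N{k^2}\Big).$$
*If the source is required to be a stationary chain with transitions in $\mathcal M_{k,\tau}$, the minimax risk is still at least $c\log\min(\tau,N)/N$. For fixed $k$ it is therefore of this order.*

*Remark 9.1.* The upper bound can also be stated with a spectral gap. Let $M_f$ be irreducible, and let all its eigenvalues other than $1$ be at distance at least $\eta$ from $1$. Let $\Pi$ be the matrix whose rows equal $\mu_f$, and let $Z=(I-M_f+\Pi)^{-1}-\Pi$. The rows of $Z$ sum to zero, and $Z(x,y)\le Z(y,y)$ [1, chapter 2]. For any set $Y$ of states, $Z\mathbf 1_Y$ thus has oscillation at most $\operatorname{tr}Z\le(k-1)/\eta$. Since $\bar M_{f,t}=\Pi+(Z-M_f^tZ)/t$, we get $\tau(f)\le\lceil4(k-1)/\eta\rceil$. The regret is then at most of order $k^2\log(2k/\eta)/N$. For large $k$ and a well specified reversible source with a large enough gap, the bound $k^2/N$ of [11] is smaller.

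*Proof.* The upper bound follows from theorem 7.1. For the lower bound we use a state in which the chain waits for a long time, an idea taken from [11].

Let $1\le r\le(k-1)/2$. Call *active* $2r$ of the letters, written $(u,b)$ with $1\le u\le r$ and $b\in\{0,1\}$. The other letters are *idle*, and one of them is denoted by $0$. For $\theta\in[0,1]^{r\times r}$, define a chain $f_{\theta,p,\epsilon}$ as follows.

- From an idle letter, it moves to a uniform active letter with probability $p$, and to $0$ otherwise.
- From $(u,b)$, it moves to $0$ with probability $\epsilon$. Otherwise it draws $u'$ uniformly, then $b'$ from the Bernoulli law of parameter $\theta_{uu'}$, and moves to $(u',b')$.

Draw the $\theta_{uu'}$ independently and uniformly. After $J$ observations of one of these Bernoulli variables, any estimate of its parameter has mean square error at least $1/(6(J+2))$. By the chain rule and Pinsker's inequality, an active transition thus costs at least
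$$E\frac1{3(J+2)}\ge\frac1{3(EJ+2)}\tag{11}$$
in mean Kullback risk, where $J$ counts the observed transitions with the same pair $(u,u')$.

Take first $p=1$ and $\epsilon=0$. The square of the kernel has equal rows, so the mixing time is at most $4$. Even if the label $u$ preceding the sample is revealed, $EJ=N/r^2$. Hence
$$\mathcal R_N(\mathcal M_{k,\tau})\ge\frac{r^2}{3(N+2r^2)}\ge\frac{r^2}{4N}.\tag{12}$$

Take next $p=1/N$ and $\epsilon=1/L$, with $L$ an integer, $2\le L<N$. Let $P_\theta$ be the stationary chain. The letter $0$ has probability at least $1/2$, and the active letters have total probability at most $L/N$. For $1\le t\le L$, consider the event that the sample consists of $N-t$ letters $0$ followed by $t$ active letters. Its probability does not depend on $\theta$ and is at least
$$\tfrac12(1-p)^{N-1}p\,(1-\epsilon)^{L-1}\ge\frac1{2e^2N}.$$
Given this event, the next letter is active with probability at least $1/2$, and then $EJ=(t-1)/r^2$. These events are disjoint, so (11) gives, for any estimator $q$ of order $N$,
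$$E_\theta R_{P_\theta}(q)\ge\frac1{12e^2N}\sum_{t=1}^L\frac{r^2}{t-1+2r^2}\ge\frac{r^2}{90N}\log\Big(1+\frac L{2r^2}\Big).\tag{13}$$

Every row of the kernel gives probability at least $1/L$ to the letter $0$, so the mixing time is at most $2L$. The choice $r=1$, $L=\lfloor\min(\tau,N)/2\rfloor$ in (13) proves the statement on well specified sources.

For the general statement, we let the source mix more slowly than the model. Take
$$r=\lfloor(k-1)/2\rfloor,\qquad l=\big\lfloor\tfrac12\min(\tau,N/k^2)\big\rfloor\ge2,\qquad L=r^2l .$$
The predictor $f=f_{\theta,1/N,1/l}$ belongs to $\mathcal M_{k,\tau}$. It differs from the source only by its probability of leaving the active letters, so that
$$R_{P_\theta}(f)\le\frac LN\log\frac1{1-1/l}\le\frac{2r^2}N .$$
With (13), this gives
$$\mathcal R_N(\mathcal M_{k,\tau})\ge\frac{r^2}N\Big(\frac{\log(1+l/2)}{90}-2\Big).$$
Adding eight times (12), we get $9\,\mathcal R_N(\mathcal M_{k,\tau})\ge r^2\log(1+l/2)/(90N)$. Since $r\ge k/4$ and $1+l/2\ge\min(\tau,N/k^2)^{1/3}$, the proof is complete. $\square$

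## 10. Conclusion

Stationarity alone is enough for the mixture approach to reach parametric rates, for affine and log-linear models of bounded range and mixing time. Whether a logarithm appears in the risk depends on the models. For memoryless families the answer is given by the norm of one matrix. For Markov chains with at least three states, the logarithm is that of the mixing time of the model, until it reaches the value known from coding theory.

Three points remain open. The constant of theorem 7.1 is very large, and we have not tried to reduce it. The boundary term of theorem 3.1 can be infinite when some transitions are forbidden, so the characterisation does not cover all models with memory. Finally, our estimators are given by explicit mixtures, but we have no factorised way to compute them. It would be useful to know whether the bound of theorem 8.1 can be reached at a cost close to that of context tree weighting.
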